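# A Critical Exponent for Exact $\ell_p$ Recovery of Phantoms with Disjoint Analytic Edges from Radial Lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many equally spaced radial lines in $k$-space are needed to recover an $N\times N$ piecewise constant image exactly by minimizing $\|\nabla v\|_p^p$, with the isotropic forward-difference gradient. The data are noiseless, $N$ is large, the lines stop short of the corners of $k$-space, and the edges are disjoint analytic curves in general position. We prove that the answer changes at
$$p_*=2\log_2\frac{1+\sqrt{17}}4=0.7140\ldots$$
For $p_*<p\le1$, recovery fails with $c\sqrt N$ lines or fewer. For $p<p_*$, the image is the unique global minimizer with $O(N^{1/16}\log N)$ lines. This improves to $O(\log N)$ lines if $p<2/3$, and for every $p<p_*$ if the phantom is, for example, a single small ellipse. The positive results hold for all but a vanishing fraction of sub-pixel positions of the phantom, with the number of lines divisible by four. For $p<1/2$ they also assume a bound on the pixel values.

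**Key words.** $\ell_p$ regularization, Non-convex total variation, Exact recovery, Radial sampling, Compressive sensing, Magnetic resonance imaging

## 1 Introduction

This paper is about the reconstruction problem
$$\min_v\Big\{J_p(v):=\sum_{x\in\mathbb Z_N^2}|\nabla v(x)|^p\ :\ \hat v=\hat u\ \text{on }\Omega\Big\},\qquad 0<p\le1. \tag{1}$$
Here $u$ is the true image, $v$ is real, $\hat v$ is its discrete Fourier transform, and $\Omega$ is a union of radial lines. The gradient is $\nabla v(x)=(v(x+e_1)-v(x),\,v(x+e_2)-v(x))$, and $|\cdot|$ is the Euclidean norm.

For $p=1$, problem (1) is total variation (TV) minimization. Candès, Romberg and Tao [4] observed that it recovers the Shepp–Logan phantom exactly from 22 lines. Chartrand [6, 7] found that 9 or 10 lines suffice for some $p<1$. Chan and Liang [5] applied a half-quadratic algorithm to a penalized form of (1), and also found $p=1/2$ far better than $p=1$ when the lines are few. Experiments at one resolution cannot tell whether this gain is a constant factor or a change in the order of growth. Nor can they tell how small $p$ has to be.

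The available theory treats other settings. The guarantees for $\ell_p$ minimization in [8] and for TV in [1, 17, 19] use random measurements, and those in [3] use randomly drawn blocks of measurements. Radial lines are analyzed in [11], but for point sources. In the continuum, low frequencies allow exact recovery of images with axis-parallel edges by anisotropic TV [13], and of images with band-limited edge curves by annihilating filters [18]. For smooth edges, [10] studies TV under a source condition. Numerical studies of few-view recovery can be found in [15, 20]. We know of no published result that proves an advantage of $p<1$ in (1) for equally spaced lines.

We show that the advantage can be exponential. For phantoms with disjoint analytic edges, and under the restrictions in Theorem 2.1, $O(\log N)$ lines suffice at $p=1/2$, whereas $p=1$ needs more than $c\sqrt N$ lines of the same kind. Non-convexity alone does not give this gain, because the $\sqrt N$ barrier persists for all $p>p_*$. It is broken for every $p<p_*$. These results concern global minimizers.

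The recovery proof has three parts. A local inequality shows that a competitor can save energy only near finitely many points of the edges. Low frequencies then limit how far its edges can move. Finally, three particular radial lines show that nothing can be saved at those points.

Several ingredients have known antecedents. The local inequality is a discrete calibration in the spirit of [2]. That forward-difference TV favors blurred diagonal edges is known, see [9]. Testing against a function whose sign describes the object is the additivity idea of discrete tomography [12]. We also use Loomis–Whitney slicing [16] and Ehrenpreis cutoff functions [14, §1.4].

In §2 we state the results and prove the local inequality. We prove recovery for $p<p_*$ in §3 and failure for $p>p_*$ in §4. Concluding remarks are in §5.

## 2 The Model and a Local Inequality

### 2.1 Phantoms, Radial Lines and Main Results

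For $|\tan\theta|\le1$, the radial line at angle $\theta$ consists of the points $(n,[n\tan\theta])$ with $n\in\mathbb Z$, $|n|\le N/2$, where $[\cdot]$ is the nearest integer. For the other angles the coordinates exchange roles. Fix $0<\kappa<1/\sqrt2$. Let $\Omega_L$ be the union of the lines at angles $j\pi/L$, $0\le j<L$, restricted to the disc $|k|\le\kappa N$. The value $\kappa=1/2$ gives the inscribed disc of $k$-space.

A *phantom* is a function $U=a_0+\sum_ja_j\mathbf 1_{D_j}$ on the periodic unit square. The sum is finite, $a_j\ne0$ for $j\ge1$, and the regions $D_j$ are bounded by pairwise disjoint regular analytic Jordan curves $\Gamma_j\subset(0,1)^2$. The regions may be nested. We put $\Gamma=\bigcup_j\Gamma_j$. For a sub-pixel offset $z\in[0,1]^2$, the true image is
$$u(x)=U((x+z)/N).$$

Let $\mathcal E=\{e_1,e_2,e_1-e_2\}$. A *turning point* is a point of $\Gamma$ whose tangent is parallel to some $e\in\mathcal E$.

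**Hypothesis 1.** At each turning point the curvature is nonzero, and the tangent line, continued periodically, is not tangent to $\Gamma$ anywhere else.

For disjoint ellipses this only excludes finitely many coincidences among their parameters. We call the phantom *unobstructed* if these tangent lines do not meet $\Gamma$ anywhere else. A single ellipse of diameter less than $1/\sqrt2$ is an example.

**Theorem 2.1** *Let $0<p<p_*$ and let the phantom satisfy Hypothesis 1. If $p<1/2$, add to (1) the constraint $\|v\|_\infty\le M$ for a fixed $M\ge\|U\|_\infty$. Put*
$$L_0=\begin{cases}C\log N,&\text{if $p<2/3$ or the phantom is unobstructed},\\ CN^{1/16}\log N,&\text{otherwise}.\end{cases}$$
*There are a constant $C$ and sets $Z_N\subset[0,1]^2$, with measure tending to $1$, such that the following holds. For every $z\in Z_N$ and every multiple $L\ge L_0$ of four, $u$ is the unique solution of (1) with $\Omega=\Omega_L$.*

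**Theorem 2.2** *Let $p_*<p\le1$. Suppose that, near some point, a function $U$ takes two different constant values on the two sides of an analytic arc, which is tangent to $(1,1)$ there and is not straight. Then there is $c>0$ such that, for all large $N$, all $z$ and all $L\le c\sqrt N$, the image $u$ is not a solution of (1) with $\Omega=\Omega_L$.*

**Remarks**

(a) Theorem 2.2 applies to every phantom, and also to the Shepp–Logan image. Theorem 2.1 does not cover the latter, because some of its ellipses cross.

(b) The algorithm in [5] works with the functional $\frac\lambda p\sum(|\nabla v|^2+\beta)^{p/2}+\frac12\|\hat v-\hat u\|^2_{\ell_2(\Omega)}$. In the setting of Theorem 2.1, its global minimizers tend to $u$ as $\lambda,\beta\to0$. Indeed, comparison with $u$ shows that they are bounded, and that every limit point is feasible with $J_p\le J_p(u)$.

### 2.2 A Calibration for $0<p<p_*$

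The exponent $p_*$ is the root of
$$2^{1-p}+2^{-p/2}=2. \tag{2}$$

The term $|\nabla v(x)|^p$ involves the triangle $T_x=\{x,x+e_1,x+e_2\}$, whose *apex* is $x$. Every lattice edge with direction in $\mathcal E$ belongs to exactly one such triangle. For a triple $y$ of values on a triangle, with $s$ at the apex and $r,t$ at the other vertices, put
$$E(y)=\big((t-s)^2+(r-s)^2\big)^{p/2}.$$

Let $c_p=2^{p/2}-1$. Give the two edges at the apex the weight $\omega=(1+c_p)/2$, and the third edge the weight $\omega=(1-c_p)/2$. If $y$ has values in $\{0,1\}$, then $E(y)$ is the total weight of the edges on which $y$ jumps.

An ordering of the vertices directs each edge from its earlier end, the tail, to its later end, the head. The *steps* of the ordering are the triples $(0,0,1)$ and $(0,1,1)$, listed in that order. For $\xi\in\mathbb R$, let $\bar\xi$ be the nearest point of $[0,1]$ and let $\varphi(\xi)=\operatorname{dist}(\xi,\{0,1\})$.

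**Lemma 2.3** *Let $0<p<p_*$. For each ordering there are functions $g_1,g_2,g_3$ on $\mathbb R$, with $g_1+g_2+g_3\equiv0$ and $|g_i|\le C\min(\varphi,1)$, such that*
$$B(y)=\sum_{\rm edges}\omega\,(\bar y_{\rm head}-\bar y_{\rm tail})+\sum_{i=1}^3g_i(y_i) \tag{3}$$
*satisfies, for some $c_0>0$,*
$$E(y)-B(y)\ge\begin{cases}c_0\sum_i\varphi(y_i),&\text{if $y$ is within $1/10$ of a step in the maximum norm},\\ c_0E(y),&\text{otherwise}.\end{cases}$$

**Proof:** Write $q=p_*$ and $A(\xi)=\xi^q+(1-\xi)^q-1$. On $[0,1]$ we have
$$A(\xi)\ge4A(\tfrac12)\,\xi(1-\xi),\qquad A(\xi)\ge1-(\xi^2+(1-\xi)^2)^{q/2}. \tag{4}$$
Indeed, in each case the left side minus the right side is a concave function of $(2\xi-1)^2$, by the binomial series. It vanishes at $\xi=0$ and, by (2), at $\xi=1/2$. Also,
$$A(\xi)/\xi^q=1-\xi^{1-q}\,\frac{1-(1-\xi)^q}{\xi}\quad\text{is decreasing.} \tag{5}$$

By the symmetry $y\mapsto1-y$, which reverses orderings, we need only treat the orders $(s,r,t)$ and $(r,s,t)$. For an increasing $f$ with $f(0)=0$ and $f(1)=1$, define on $[0,1]^3$, respectively,
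$$B^f=f(t)-f(s)+c_p(r^2-s^2),\qquad B^f=f(t)-f(s)+f(1-r)-f(1-s).$$
Extend these by $B^f(y)=B^f(\bar y)$. If $f$ is Lipschitz, then $B^f$ has the form (3) with the required $g_i$. This is because the first sum in (3) equals $t-s+c_p(r-s)$ and $t-r$, respectively, on $[0,1]^3$.

*Step 1. For $f(\xi)=\xi^q$, we have $E>B^f$ except at constant triples and steps, where equality holds.*

If $y\notin[0,1]^3$, then either $E(\bar y)<E(y)$ or $\bar y$ is constant. If $r$ or $t$ lies on the wrong side of $s$, replacing it by $s$ strictly lowers $E$ and does not lower $B^f$. We may therefore exclude these cases.

Consider the order $(s,r,t)$. Since $2c_p<0.57<q$, the function $\xi^q-c_p\xi^2$ is strictly increasing. If $r>t$, exchanging $r$ and $t$ thus raises $B^f$ strictly, so we may assume $r\le t$. Put $a=t-s>0$ and $b=r-s\le a$. Since $4A(1/2)>0.87$, (4) gives
$$a^q+s^q-t^q=t^qA(s/t)\ge2c_p\,bs.$$
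Hence
$$B^f=t^q-s^q+2c_pbs+c_pb^2\le a^q+c_pb^2\le a^p(1+c_pb^2/a^2)\le E.$$
The last inequality is the concavity of $\xi\mapsto(1+\xi)^{p/2}$. Equality throughout requires $a=1$ and $b\in\{0,1\}$.

Consider the order $(r,s,t)$, and put $a=t-s$, $b=s-r$. We claim that
$$(s+a)^q-s^q+(1-s+b)^q-(1-s)^q\le(a^2+b^2)^{q/2}. \tag{6}$$
Replace $(a,b)$ by $(\lambda a,\lambda b)$. The left side minus the right side is convex in $\lambda^q$ and vanishes at $\lambda=0$. It is thus enough to treat $t=1$ or $r=0$, and by symmetry $r=0$. With $\xi=s/t$, (4) and (5) give
$$(a^2+b^2)^{q/2}\ge t^q-t^qA(\xi)\ge t^q-A(s),$$
which is (6). Finally $(a^2+b^2)^{q/2}<E$ unless $a^2+b^2\in\{0,1\}$. This proves Step 1.

*Step 2. A Lipschitz choice of $f$.*

Let $f_K(\xi)=\min(\xi^q,K\xi)$ with $K\ge10$, and $\Delta_K=E-B^{f_K}$. We first show that
$$\Delta_K(y)\ge c\,\varphi(s) \tag{7}$$
in a neighborhood of the steps that does not depend on $K$. By symmetry, assume that $s$ is near $0$ and $t$ is near $1$.

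For $y\in[0,1]^3$, replacing $s$ by $0$ changes $E$ by at most $2s$. It raises $B^{f_K}$ by at least $f_K(s)-s\ge9s$. At $s=0$, $B^{f_K}$ is at most the function in Step 1, so $\Delta_K\ge0$ there. Thus $\Delta_K(y)\ge7s$. For general $y$, passing to $\bar y$ does not raise $E$, and lowers it by at least $c|s|$ if $s<0$. This proves (7).

Let $o$ be the oscillation of $y$. Then $E$ is comparable to $o^p$, while $|B^{f_K}|\le C\min(o^q,1)$ uniformly in $K$. So $\Delta_K\ge E/2$ when $o$ is small, when $o$ is large, and when $\bar y$ is constant. The remaining triples outside the neighborhood in (7) lie in a compact set on which Step 1 is strict. Since $f_K\to\xi^q$ uniformly, we can fix $K$ so that $\Delta_K\ge cE$ everywhere outside that neighborhood.

Now put $\varphi_1=\min(\varphi,1)$ and
$$B=B^{f_K}+\varepsilon\big(2\varphi_1(s)-\varphi_1(r)-\varphi_1(t)\big).$$
The added term is $O(\varepsilon E)$. For small $\varepsilon>0$, the lemma follows from (7) and the bound $\Delta_K\ge cE$. $\square$

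## 3 Recovery Analysis for $0<p<p_*$

In this section we prove Theorem 2.1. We measure lengths in pixels, so that $\Gamma$ now stands for $N\Gamma-z$. A *lattice line* is a set $x+\mathbb Ze\subset\mathbb Z_N^2$ with $e\in\mathcal E$. There are $N$ of them in each direction, and two non-parallel ones share exactly one pixel.

Fix a small $\tau>0$. Outside a set of offsets of measure $O(\tau+1/N)$, the following hold.

- **(O1)** Every pixel has distance at least $N^{-2}$ from $\Gamma$.
- **(O2)** The tangent at each turning point has distance at least $\tau$ from all parallel lattice lines.

It suffices to prove recovery under (O1)–(O2) for $N\ge N_0(\tau)$, with $C$ independent of $\tau$. We can then let $\tau$ tend to zero slowly with $N$.

Suppose that recovery fails along a sequence $N\to\infty$. For these $N$ there is a feasible $v$ with
$$J_p(v)\le J_p(u),\qquad w:=v-u\ne0.$$
The symbols $\lesssim$, $O$ and $o$ refer to this sequence. Put $\alpha=\max(p,1/2)$. Then $|\nabla v|^\alpha\lesssim|\nabla v|^p$; this is the only use of the bound $M$. Since $J_p(u)\lesssim N$, we have $J_\alpha(v)+J_\alpha(w)\lesssim N$.

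### 3.1 The Defect of a Competitor

We fix small constants $\eta_0$ and then $\eta\ll\eta_0^2$, depending only on the phantom. Let $d$ be the signed distance to $\Gamma_j$, positive inside, and let $\nu$ be its gradient. For small $\eta$, the sets $\{|d|<10\eta N\}$ of the different curves are disjoint and $d$ is analytic on them. There we write
$$u=u_j+a_jb,\qquad v=u_j+a_jy,\qquad b=\mathbf 1_{\{d>0\}},$$
with a constant $u_j$. The *tube* is the union of the sets $\{|d|<3\eta N\}$, and the other pixels are *far*.

For a unit vector $\nu$, at least two $e\in\mathcal E$ satisfy $|\nu\cdot e|\ge1/4$. At a tube pixel $x$, we call $e\in\pm\mathcal E$ *good* if $\nu(x)\cdot e\ge1/4$. At a far pixel we call $e_1$ and $e_2$ good. Thus every pixel has two non-parallel good directions.

An ordering of $T_x$ is *admissible* if every edge with $|\nu(x)\cdot e|\ge1/8$ is directed towards increasing $d$. At most one edge is left free, and both of its directions give an ordering. We call $T_x$ *sharp* if $|d(x)|\le2\eta N$ and $y|_{T_x}$ is within $1/10$ of a step of some admissible ordering. Define
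$$\delta(x)=\begin{cases}\sum_{T_x}\varphi(y),&T_x\text{ sharp},\\|\nabla v(x)|^\alpha,&\text{otherwise},\end{cases}\qquad m=\sum_x\delta(x)+N^{-5}\|w\|_1.$$
We call $m$ the *defect*. It satisfies $0<m\lesssim N$. Our aim is the contradiction $m\le m/2+o(m)$.

Let $R_e(x)$ be $m/N$ plus the sum of $\delta$ over the pixels within distance $5$ of the line $x+\mathbb Ze$. The sum of $R_e$ over the $N$ lines of direction $e$ is $O(m)$.

If $\nu\cdot e\ge1/8$, one move in direction $e$ lowers $y$ by at most $\delta$ in a sharp triangle, and by at most $C\delta^{1/\alpha}$ otherwise. Hence there is $c_1>0$ with the following property.

**(M)** Let $R_e(x)\le c_1$. Take a segment of direction $e$, on the line through $x$ or through one of its six neighbors, near which $|d|<5\eta N$ and $\nu\cdot e\ge1/8$. Then $y$ decreases by at most $1/10$ along this segment.

### 3.2 Estimates from the Low Frequencies

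The set $\Omega_L$ contains every $k$ with $|k|_\infty\le L_0/7$. Indeed, let $|k_2|\le|k_1|$. Since $4$ divides $L$, the nearest sampled angle $\theta$ has $|\tan\theta|\le1$, and $|k_1\tan\theta-k_2|\le\pi|k_1|/L<1/2$. So $w$ is orthogonal to all trigonometric polynomials of degree at most $L_0/7$.

Put $n_0=\eta N/10$ in the first case of Theorem 2.1, and $n_0=N^{15/16}$ in the second. In both cases $L_0$ is a large multiple of $(N/n_0)\log N$.

**Lemma 3.1** *Let $C$ in Theorem 2.1 be large enough, and let $n_0\le n\le4\eta N$. For every point $x_0$ there is a function $0\le\chi\le1$, equal to $1$ for $|x-x_0|\le n$ and to $0$ for $|x-x_0|\ge2n$, with $|\langle w,\chi\rangle|\le N^{-7}\|w\|_1$. If $x_0\in\Gamma$, then also $|\langle w,d\chi\rangle|\le N^{-6}\|w\|_1$.*

**Proof:** Let $l=\lceil10\log N\rceil$. Convolve the indicator of the disc of radius $3n/2$ with $l$ copies of a fixed mollifier, scaled to radius $n/(2l)$. The resulting $\chi$ has derivatives of order $i\le l$ bounded by $(C'l/n)^i$. By analyticity and Leibniz' rule, the same holds for $d\chi/N$, with a larger $C'$.

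The Fourier coefficients of both functions are therefore at most $(C'lN/(n|k|_\infty))^l$. Their sum over $|k|_\infty>3C'lN/n$ is $O(3^{-l}N^2)\le N^{-7}$. The remaining frequencies are orthogonal to $w$. $\square$

**Lemma 3.2** *We have $\|w\|_1\lesssim N^2$ and $\sum_x\min(|w(x)|,1)=o(N^2)$. At a far pixel, $|w(x)|\lesssim m/N^2+R_e(x)^{1/\alpha}$ for $e=e_1,e_2$.*

**Proof:** Let $Q$ be a square of side $n$ and $m_Q=\sum_Q|\nabla w|^\alpha$. Let $S_1(x)$ and $S_2(x)$ be $m_Q/n$ plus the sum of $|\nabla w|^\alpha$ over the row, respectively the column, of $x$ in $Q$. Choose a row and a column whose sums are at most $m_Q/n$, and let $w_Q$ be the value of $w$ where they meet. By subadditivity,
$$|w(x)-w_Q|^\alpha\le\min(S_1(x),S_2(x)). \tag{8}$$
Bound the minimum by the geometric mean. Since $2\alpha\ge1$, concavity gives $\sum_Q|w-w_Q|\le n^2(2m_Q/n)^{1/\alpha}$. Hence, if $0\le\chi\le1$ is supported in $Q$ and $\sum\chi\gtrsim n^2$,
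$$|w_Q|+n^{-2}\sum_Q|w|\lesssim(m_Q/n)^{1/\alpha}+n^{-2}|\langle w,\chi\rangle|. \tag{9}$$
The whole grid, with $\chi=1$, gives the first claim.

Next fix $K$ and cover the grid by $K^2$ squares of side $n=\lceil N/K\rceil$, each with a smooth bump $\chi$. Since $L_0\to\infty$, polynomial approximation gives $\langle w,\chi\rangle=o(N^2)$. By (9),
$$\sum_Q\min(|w|,1)\lesssim n^2\min\big(1,(m_Q/n)^{1/\alpha}\big)+o(N^2)\le nm_Q+o(N^2).$$
The total is $O(N^2/K)+o(N^2)$. As $K$ is arbitrary, the second claim follows.

For a far pixel, take a square of side $\lfloor\eta N\rfloor$ around it. There $|\nabla w|^\alpha=\delta$, so $m_Q\le m$. The last claim follows from (8), (9) and Lemma 3.1. $\square$

Define $\rho(x)=\varphi(y(x))$ in the tube and $\rho(x)=|w(x)|$ at far pixels. This is the part of the error that is not a displacement of the edge.

**Lemma 3.3** *There is a function $\mu\ge0$ with $\sum\mu\lesssim m$ such that, for every pixel $x$ and every good direction $e$ at $x$,*
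$$\rho(x)\lesssim\mu(x)+R_e(x)^{1/\alpha}. \tag{10}$$
*Consequently, for every square $Q$ of side $n$, and all weights $0\le c_\lambda\le1$ on a family of parallel lattice lines $\lambda$,*
$$\sum_Q\rho\lesssim m+n^2(m/n)^{1/\alpha},\qquad\sum_\lambda c_\lambda\sum_{x\in\lambda}\rho(x)\lesssim m\sum_\lambda c_\lambda+m^2. \tag{11}$$

**Proof:** Let $\mu(x)$ be $m/N^2$ plus the sum of $\delta$ over the sharp triangles containing $x$. Then (10) holds at vertices of sharp triangles, and at far pixels by Lemma 3.2.

Let $x$ be any other pixel, and put $R=R_e(x)$. Assume $y(x)\le1/2$; the other case is symmetric. Walk from $x$ in direction $-e$ until $d<-4\eta N$. This takes $O(\eta N)$ moves, and $\nu\cdot e\ge1/8$ near the walk because $\eta$ is small.

The walk contains $\gtrsim N$ far pixels, which lie in distinct rows or in distinct columns. One of these lines has $R_{e_i}\lesssim m/N$. Stop at its pixel. There $|y|\lesssim m/N^2+R^{1/\alpha}$, by Lemma 3.2.

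Along the walk, $\varphi(y)$ changes by $O(R^{1/\alpha})$ in total in non-sharp triangles, and by at most $R$ in sharp ones. If $R>c_1$, this proves (10). Suppose $R\le c_1$. The three triangles containing $x$ are not sharp, so $y\le0.6$ at the neighbors of $x$, provided $c_1$ is small. By (M), $y\le0.7$ at all neighbors of the walk. Thus the walk meets no sharp triangle, and (10) follows again.

Let $R,R'$ be the values of $R_e(x)$ for two non-parallel good directions. Since $1\le1/\alpha\le2$,
$$\min(R,R')^{1/\alpha}\le(RR')^{1/(2\alpha)},\qquad\min(R,R')^{1/\alpha}\le\min(R,R')+RR'.$$
A square of side $n$ meets $O(n)$ lines of each direction, so the first inequality and concavity give the first bound in (11).

For the second bound, one of the two directions is not parallel to $\lambda$. Hence $\min(R,R')$ has sum $O(m)$ on each $\lambda$. The product $RR'$ has sum $O(m^2)$ on the whole grid. $\square$

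The next lemma controls the displacement. It rests on the fact that $\bar y-b$ and $d$ never have the same strict sign.

**Lemma 3.4** *For $x_0\in\Gamma$ and $n_0\le n\le4\eta N$,*
$$\sum_{|x-x_0|\le n}|d|\,|\bar y-b|\lesssim nm+n^3(m/n)^{1/\alpha}. \tag{12}$$
*Moreover, $m\le2\sum\delta$ for large $N$.*

**Proof:** We have $|d||\bar y-b|=-d\,w/a_j+d(y-\bar y)$ and $|y-\bar y|\lesssim\rho$. Multiply by the cutoff of Lemma 3.1, sum, and use (11). This gives (12).

In the tube, (O1) gives $|w|\lesssim\rho+N^2|d||\bar y-b|$. Cover the tube by $O(1)$ discs of radius $4\eta N$ centered on $\Gamma$. Since $m\lesssim N$, (11) and (12) yield $\|w\|_1\lesssim N^4m$. The term $N^{-5}\|w\|_1$ in the definition of $m$ is therefore $O(m/N)$. $\square$

### 3.3 Comparison of the Energies

Let $P$ be a turning point with tangent direction $e$, and let $V_P$ be the disc of radius $\eta_0N$ around it. For small $\eta_0$, these discs are disjoint, each meets $\Gamma$ in one convex arc, and $|\nu\cdot e|<1/8$ in the part of the tube inside $V_P$. The other two directions, suitably signed, are good there. Call them $e'$ and $e''$.

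In statements about $P$ we assume that $d>0$ on the convex side. The other case is obtained by replacing $(d,y,b)$ by $(-d,1-y,1-b)$ and reversing the edges.

Number the lattice lines of direction $e$ by a *depth* $i\in\mathbb Z$. It increases along $e'$, and $i=0$ is the first line on the inner side of the tangent. For $|i|\le\eta N$, let $\ell_i$ be the number of pixels in $V_P$ of depth $i$ with $b=1$. By Hypothesis 1 and (O2),
$$\ell_i=0\quad(i<0),\qquad\sqrt{N(i+\tau)}\lesssim\ell_i\lesssim\sqrt{N(i+1)}\quad(i\ge0). \tag{13}$$

An *anchor* is a pixel of $V_P$ with $|i|\le\eta N$ and $d\ge-\eta N$. It lies within $O(\sqrt\eta\,N)$ of $P$. Its *cut* is the segment of direction $e'$ through it that crosses the tube. Its *ray* is the part of the cut that starts at the anchor and runs in direction $e'$. A tube pixel within distance $3$ of the cut is *near the cut*.

**Lemma 3.5** *We have $m=o(N)$. For any choice of anchors, of depths $i_P$, one for each turning point,*
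$$m\lesssim\sum_P\Big(\max(i_P,0)+\sum_{\rm ray}(1-\bar y)+\sum_{\rm near\ the\ cut}\min(\rho,1)\Big). \tag{14}$$

**Proof:** Direct each edge of $T_x$, for $x$ in the tube, by the sign of $\nu(x)\cdot e$, with one exception. Inside $V_P$, direct the edges parallel to the tangent at $P$ towards the line of the cut. The two rules agree near the boundary of $V_P$, since $\eta\ll\eta_0^2$. The resulting orderings are admissible, and they change only at the cuts.

Let $B_x$ be the function of Lemma 2.3 for the ordering of $T_x$. Let $0\le\zeta\le1$ be an $O(1/N)$-Lipschitz function, equal to $1$ for $|d|\le\eta N$ and to $0$ for $|d|\ge2\eta N$. Both $E$ and $E-B_x$ are $\gtrsim\delta(x)$ on the support of $\zeta$. Thus
$$J_p(v)\ge\sum_j|a_j|^p\sum_{x\text{ in tube }j}\zeta(x)B_x(y|_{T_x})+c\sum_x\delta(x). \tag{15}$$
We split the sum of $\zeta B_x$ into three parts, writing $\bar y=b+(\bar y-b)$ in (3).

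First, collect the terms $g_i$ that belong to one pixel. They cancel up to $O(\min(\rho,1)/N)$, unless the pixel is near a cut. In that case they are $O(\min(\rho,1))$.

Second, sum the differences of $\bar y-b$ by parts. In each direction, a pixel is the head of one edge and the tail of another, except that a cut pixel is the head of both tangential edges. This leaves $2\omega\zeta(\bar y-b)$ at each cut pixel. The variation of $\zeta$ adds $O(|\bar y-b|/N)$ at tube pixels with $|d|\ge\eta N/2$.

Third, consider the differences of $b$. By (O2), an edge on which $b$ jumps crosses $\Gamma$ where $|\nu\cdot e|\gtrsim\sqrt{\tau/N}$. Since $\nu$ varies by $O(1/N)$ over a triangle, the first rule directs every such edge from $b=0$ to $b=1$. With that rule this part would contribute exactly $J_p(u)$ to (15). The exception reverses only the jumps on the arc between $P$ and the cut. Each of them costs $2\omega$, and lies on its own lattice line, which meets the cut at a pixel with $i\ge0$ and $b=0$.

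A cut pixel of depth $i$ therefore contributes at least $2\omega$ times
$$\zeta(\bar y-b)-\mathbf 1_{\{i\ge0,\ b=0\}}.$$
This is nonnegative if $i<0$, and is always at least $-1$. If $i\ge\max(i_P,0)$, the pixel is on the ray, so $d\ge-\eta N$ and the expression equals $-\zeta(1-\bar y)$.

Using $J_p(v)\le J_p(u)$ and Lemma 3.4, we obtain (14) with an additional term $Y/N$ on the right, where
$$Y=\sum_{\rm tube}\min(\rho,1)+\sum_{{\rm tube},\ |d|\ge\eta N/2}|\bar y-b|.$$

Both $\min(\rho,1)$ and $|\bar y-b|$ are $\lesssim\min(|w|,1)$, so $Y=o(N^2)$ by Lemma 3.2. Fix $0<\theta<\eta$. There are $\gtrsim\sqrt\theta N$ anchors of depth $\lfloor\theta N\rfloor$ with $b=1$, and $b=1$ on their rays. Each pixel is near $O(1)$ of their cuts. By averaging, the two inner sums in (14) are $o(N)$ for one of them. Hence $m\lesssim\theta N+o(N)$, and so $m=o(N)$.

Finally, (11) and (12) give $Y/N\lesssim m/N+m(m/N)^{1/\alpha-1}=o(m)$. The additional term can thus be absorbed in the left side. $\square$

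### 3.4 The Turning Points

To use (14), we need many shallow anchors with $y\ge1/2$. We will find them from the sums of $w$ along lattice lines. These lines may cross other edges of the phantom, so we first bound the displacement there. Call a tube pixel *flipped* if $\mathbf 1_{\{y\ge1/2\}}\ne b$.

**Lemma 3.6** *Suppose that $h\le\eta N$ satisfies*
$$1+m=o(h),\qquad n_0m+n_0^3(m/n_0)^{1/\alpha}=o(h^3). \tag{16}$$
*Then every lattice line contains $O(m)$ flipped pixels with $|d|\ge h$.*

**Proof:** Let $x$ be such a pixel, say with $d\le-h$ and $y\ge1/2$. Let $e',e''$ be non-parallel good directions at $x$, and suppose that $R_{e'}(x)\le c_1$.

Move from $x$ in direction $e'$. By (M), we find $\gtrsim h$ pixels with $-h\le d\le-h/2$ and $y\ge0.4$. All but $O(m)=o(h)$ of them have $R_{e''}\le c_1$. From each of these, make $\lfloor h/8\rfloor$ moves in direction $e''$. We obtain $\gtrsim h^2$ distinct pixels with $-h\le d\le-h/4$ and $y\ge0.3$.

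They lie in $O(1)$ discs of radius $n=\max(n_0,2h)$ centered on $\Gamma$. By (12) and (16),
$$h^3\lesssim nm+n^3(m/n)^{1/\alpha}=o(h^3),$$
which is impossible.

Hence $R_{e'}(x)>c_1$ for every good direction $e'$ at $x$. One of these directions is not parallel to the given line, and only $O(m)$ lines of each direction have $R>c_1$. $\square$

The last tool is a band-limited function that is nonpositive at large depth.

**Lemma 3.7** *For every $\theta>0$ there is a real function $F$ on $\mathbb R$, with spectrum in $[-\kappa/2,\kappa/2]$ and $|F(\xi)|\le C_\theta(1+|\xi|)^{-2}$, such that*
$$F\ge1\text{ on }[0,\tfrac12],\qquad F\le0\text{ on }[1,\infty),\qquad F(\xi)\ge-\theta(1+\xi)^{-2}\text{ on }[0,\infty).$$

**Proof:** Frequencies are measured in cycles per unit length. Let $X$ be the space of continuous $f$ on $[0,\infty)$ with $(1+\xi)^2f\to0$, normed by $\sup(1+\xi)^2|f|$.

Schwartz functions with the given spectrum are dense in $X$. Indeed, an annihilating functional is a tempered measure on $[0,\infty)$ whose Fourier transform vanishes on an interval. That transform is the boundary value of a holomorphic function in a half-plane, so it vanishes identically [14, §3.1].

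Convolving $(1+\xi^2)^{-1}$ with a nonnegative band-limited Schwartz function gives a function $G$ that has the given spectrum and is comparable to $(1+|\xi|)^{-2}$. Take a continuous $f\ge0$, equal to $2$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Choose a Schwartz function $F_1$ with the given spectrum and $|F_1-f|\le\varepsilon G$ on $[0,\infty)$. Then $F=F_1-\varepsilon G$ works for small $\varepsilon$. $\square$

**Proof of Theorem 2.1:** Fix $\varepsilon>0$ so small that depths $i_P\le\varepsilon m$ contribute at most $m/2$ to (14), including its implied constant. Put
$$K=\lfloor\varepsilon m\rfloor+1,\qquad\ell=\sqrt{NK}.$$
Since $m=o(N)$, we have $1+m\lesssim K=o(\ell)$ and $\ell=o(N)$.

*Choice of $h$.* If the phantom is unobstructed, take $h=\eta N$, which satisfies (16). Otherwise we choose $h=o(\ell)$ satisfying (16). This is possible because $n_0m\lesssim\ell^2$ and $n_0^3(m/n_0)^{1/\alpha}=o(\ell^3)$, as we now check.

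If $p<2/3$, then $1/\alpha>3/2$, and
$$n_0^3(m/n_0)^{1/\alpha}\lesssim N^3(m/N)^{1/\alpha}=o\big((Nm)^{3/2}\big).$$
If $2/3\le p<p_*$, then $7/5<1/\alpha\le3/2$, because $p_*<5/7$. For $n_0=N^{15/16}$ this gives $n_0^{3-1/\alpha}=o(N^{3/2})$, and also $m^{1/\alpha}\lesssim K^{3/2}$.

*The line sums.* Fix a turning point $P$ on $\Gamma_j$. For $i\in\mathbb Z$, let $s_i$ be the sum of $w$ over the lattice line $\lambda_i$ of depth $i$, so that $s_i$ is $N$-periodic. For $|i|\le\eta N$, let $\ell_i'$ be the number of anchors of depth $i$ with $y\ge1/2$. We claim that, uniformly in these $i$,
$$s_i=\pm a_j(\ell_i'-\ell_i)+o(\ell)+O\Big(\sum_{\lambda_i}\rho\Big), \tag{17}$$
where the sign depends only on $P$.

Indeed, up to $O(\rho)$, only flipped pixels contribute to $s_i$. The anchors give the main term. By Lemma 3.6, there are $O(m)$ flipped pixels with $|d|\ge h$, and these include all other flipped pixels of $\lambda_i$ in $V_P$. If the phantom is unobstructed, $\lambda_i$ does not meet the tube outside $V_P$. Otherwise, by Hypothesis 1 and the smallness of $\eta$, it crosses the tube there in $O(1)$ uniformly transversal segments. These contain $O(h)=o(\ell)$ pixels with $|d|<h$. This proves (17).

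Since $4$ divides $L$, the set $\Omega_L$ contains $(n,0)$, $(0,n)$ and $(n,n)$ for $|n|\le\kappa N/2$. Thus the Fourier coefficients of $(s_i)$ vanish for these $n$. With $F$ from Lemma 3.7, Poisson summation gives
$$\sum_{i\in\mathbb Z}F(i/K)\,s_i=0.$$
The terms with $|i|>\eta N$ contribute $O(K^2N^{-2}\|w\|_1)=O(K^2)$. By (11), the errors in (17) contribute $o(K\ell)+O(Km+m^2)$. All of these are $o(K\ell)$. Using (13), we get
$$\sum_{|i|\le\eta N}F(i/K)\,\ell_i'=\sum_{|i|\le\eta N}F(i/K)\,\ell_i+o(K\ell)\ge\big(c\sqrt\tau-C'\theta-o(1)\big)K\ell.$$
Fix $\theta$ small compared with $\sqrt\tau$. On the left, the terms with $i\ge K$ are nonpositive, and $\sum_i|F(i/K)|\lesssim K$. Hence $\ell_i'\gtrsim\ell$ for some $i\le K-1\le\varepsilon m$.

*Choice of the anchor.* These $\gtrsim\ell$ anchors lie on distinct lines of direction $e'$. By averaging, one of them has $R_{e'}\lesssim m/\ell$ at all pixels near its cut, and the sum of $\mu$ over these pixels is $O(m/\ell)$.

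Since $m/\ell\to0$, property (M) gives $y\ge0.4$ on its ray. There $1-\bar y\le2\rho$. By (10), applied with both $e'$ and $e''$,
$$\sum_{\rm near\ the\ cut}\rho\lesssim\frac m\ell+\sum_{\rm near\ the\ cut}\min\Big(\frac m\ell,R_{e''}\Big)^{1/\alpha}\lesssim\frac m\ell+\Big(\frac m\ell\Big)^{1/\alpha-1}m=o(m).$$

Choose such an anchor for every $P$. Then (14) gives $m\le m/2+o(m)$, which contradicts $m>0$. $\square$

## 4 Failure of Recovery for $p_*<p\le1$

Above $p_*$, it pays to blur a long diagonal run of edge pixels. We show that this can be done without changing the data.

**Proof of Theorem 2.2:** Use the coordinates $n=x_1-x_2$ and $s=x_2$, so that $k\cdot x=k_1n+(k_1+k_2)s$. Near the given point, the arc is a graph $n=\gamma(s)$, and $u$ increases by some $a\ne0$ as $n$ crosses it.

The arc has contact of some finite order $r\ge2$ with its tangent. Hence
$$\gamma(s)=\gamma(s_0)+(c'+o(1))(s-s_0)^r/N^{r-1}\quad\text{for }|s-s_0|=o(N),$$
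with $c'\ne0$. For every fixed integer $H$ we can therefore find consecutive integers $n_1,\dots,n_H$ and disjoint intervals $s_j+I$, $1\le j\le H$, on which $n_j<\gamma<n_j+1$. Here $I=\{1,\dots,\ell\}$ and $\ell=\lfloor c_H\sqrt N\rfloor$, with $c_H>0$.

Let
$$w_0(n,s)=\frac a2\sum_{j=1}^H\mathbf 1_{\{0\}}(n-n_j)\,\mathbf 1_I(s-s_j).$$
For each $s$ inside one of these intervals, the two nonzero gradients $(a,0)$, $(0,-a)$ of $u$ are replaced in $u+w_0$ by $(a/2,0)$, $(a/2,-a/2)$, $(0,-a/2)$. Therefore
$$J_p(u+w_0)=J_p(u)-\sigma H\ell+O(H),\qquad\sigma=|a|^p\big(2-2^{1-p}-2^{-p/2}\big). \tag{18}$$
By (2), $\sigma>0$.

Let $G$ be a real Schwartz function with $\hat G=1$ on $[-1,1]$ and $\hat G=0$ outside $[-2,2]$. For small $\varepsilon>0$, let $G_\varepsilon$ be the $N$-periodization of $\varepsilon G(\varepsilon\,\cdot)$. Write $\Delta$ for the difference operator. The sum of $G_\varepsilon$ is $1$, and rapid decay gives, for every interval $I'$,
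$$\|G_\varepsilon\|_p^p\lesssim\varepsilon^{p-1},\qquad\|\Delta G_\varepsilon\|_p^p\lesssim\varepsilon^{2p-1},\qquad\|\mathbf 1_{I'}-\mathbf 1_{I'}*G_\varepsilon\|_p^p\lesssim\varepsilon^{-1}. \tag{19}$$
Put $\chi=\mathbf 1_I*G_{1/(\varepsilon\ell)}$. By (19), $\|\chi-\mathbf 1_I\|_p^p\lesssim\varepsilon\ell$, $\|\chi\|_p^p\lesssim\ell$ and $\|\Delta\chi\|_p^p=o(\ell)$. Define
$$w(n,s)=\frac a2\sum_{j=1}^H(\mathbf 1_{\{0\}}-G_\varepsilon)(n-n_j)\,\big(\chi(s-s_j)-\chi(s)\big).$$

We estimate $J_p(w-w_0)$ using the subadditivity of $J_p$. Replacing $\mathbf 1_I$ by $\chi$ costs $O(H\varepsilon\ell)$. The terms $G_\varepsilon(n-n_j)\chi(s-s_j)$ cost $O(H\varepsilon^{2p-1}\ell)+o(\ell)$. The terms with $\chi(s)$ together cost $O(\ell/\varepsilon)$, by the last bound in (19), since the $n_j$ are consecutive. With (18),
$$J_p(u+w)\le J_p(u)-H\ell\Big(\sigma-C\varepsilon-C\varepsilon^{2p-1}-\frac C{H\varepsilon}\Big)+o(\ell).$$
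Choose $\varepsilon$ small and then $H$ large. We obtain $J_p(u+w)<J_p(u)$ for large $N$.

It remains to check that $\hat w=0$ on $\Omega_L$. Suppose that $k\in\Omega_L$ and $\hat w(k)\ne0$. The two factors in $w$ force
$$|k_1|>\varepsilon N,\qquad0<\operatorname{dist}(k_1+k_2,N\mathbb Z)\le\frac{2N}{\varepsilon\ell}=O(\sqrt N).$$
Since $|k_1+k_2|\le\sqrt2\kappa N$ and $\sqrt2\kappa<1$, this means $0<|k_1+k_2|=O(\sqrt N)$. A radial line through $k$ therefore has an angle within $O(N^{-1/2})$ of $3\pi/4$, but different from $3\pi/4$. Every angle $j\pi/L\ne3\pi/4$ is at least $\pi/(4L)$ away from $3\pi/4$. This is a contradiction when $L\le c\sqrt N$ and $c$ is small. $\square$

## 5 Conclusion

We have located the exponent at which non-convexity starts to break the $\sqrt N$ barrier for equally spaced radial lines that avoid the corners of $k$-space. For phantoms with disjoint analytic edges, the barrier holds for every $p>p_*$. Under the assumptions of Theorem 2.1, it is broken for every $p<p_*$, and logarithmically many lines suffice at the value $p=1/2$ used in [5, 7].

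The results are asymptotic and do not predict the particular numbers 10 and 22. They leave open the case $p=p_*$, recovery with crossing edges or with $L$ not divisible by four, and a logarithmic bound for obstructed phantoms with $2/3\le p<p_*$. Whether the half-quadratic algorithm with continuation reaches the global minimizer is a separate question.
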